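\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rreal}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of an Adaptive Control Theorem for a Class of Nonlinear
Systems with a Time-Varying Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Ord\'o\~nez and Passino
on direct adaptive control of strict feedback systems with a time-varying
structure. As in their theorem, the state and the scheduling signals are
assumed to stay in compact sets, and the input gains to have positive upper and
lower bounds and a bounded rate of change. Then all signals are bounded, and
the transformed state converges to a residual set governed by the design
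constants. We read boundedness off the triangular form of the adaptation laws,
and obtain the residual set from one identity that covers all stages at once.
No recursive construction of Lyapunov functions and no approximation theory is
needed. We also correct the value of one constant in the original proof.
\end{abstract}

\section{Introduction}

Adaptive backstepping \cite{KKK} is a standard design method for uncertain
plants in strict feedback form. It has been combined with on-line function
approximators (e.g., in \cite{P96}), usually with the leakage modification of
\cite{IK84} in the adaptation laws. Ord\'o\~nez and Passino \cite{OP} gave a
direct scheme of this kind for plants whose input gains are unknown and depend
on the state and on a scheduling variable. Their proof has $n$ steps. Each step
approximates an ideal control, enlarges a Lyapunov function, and passes a
differential inequality to the next step.

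The closely related scheme of Ge and Wang \cite{GW02} is also analyzed step by
step. The less recursive analyses that we know of concern other controllers.
In \cite{PKM09} backstepping is avoided by passing to an output feedback
problem. For known input gain functions, \cite{KL00} applies one Lyapunov
function to the stacked error system, and \cite{KHP21} sums subsystem
inequalities whose coupling terms cancel. This cancellation is the skew
symmetry of the backstepping error system, familiar from \cite{KKK}.

Here we prove Theorem~1 of \cite{OP} for the same controller and for arbitrary
positive design constants. The simplification comes from treating its two
conclusions separately. The theorem assumes that the state stays in a compact
set. Under this assumption the adaptation laws are a cascade of stable linear
filters, so boundedness needs no Lyapunov function. The residual set can then
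be computed along a solution already known to be bounded. All stages, including
the first and the last, satisfy the same equation, and we sum it once.

This removes the intermediate Lyapunov functions and their inductive
inequality. It also removes the universal approximation property, the
optimization over compact parameter sets, and the higher derivatives of the
approximators. Moreover, the cascade settles a point that \cite{OP} treats
informally: the ideal controls depend on earlier parameter estimates and gains,
so one must check that their representation errors are bounded, and that
raising a gain does not defeat its own purpose.

The ideal controls, the final Lyapunov function and the two completions of
squares used below are those of \cite{OP}, and the cancellation is that of
\cite{KKK,KL00,KHP21}. Reading a leakage law as a stable filter is standard.
Ortega \cite{Or96} pointed out that stability proofs for linearly parameterized
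neural and fuzzy controllers use nothing specific to the approximator.

\section{Direct Adaptive Control}

Write $X_i=[x_1,\dots,x_i]^\top$, and let $x_{n+1}=u$ denote the control input.
The plant is
\begin{equation}\label{plant}
  \dot x_i=\phi_i^c(X_i,v)+\psi_i^c(X_i,v)\,x_{i+1},\qquad i=1,\dots,n,
\end{equation}
where $\phi_i^c=\sum_j\rho_j(v)\phi_i^j(X_i)$,
$\psi_i^c=\sum_j\rho_j(v)\psi_i^j(X_i)$, and $v\in\rreal^q$ is the scheduling
variable. Throughout, $i$ runs from $1$ to $n$ and $j$ from $1$ to $R$.

Let $\nu_i=[v,\dot v,\dots,v^{(i-1)}]$. Given vectors of basis functions
$\zeta_{ij}(X_i,\nu_i)$, put $\xi_{ij}=\rho_j\zeta_{ij}$. Starting from
$\alpha_0=z_0=0$, the controller of \cite{OP} is
\begin{gather}
  z_i=x_i-\alpha_{i-1},\qquad
  \alpha_i=\sum_j\hat\theta_{ij}^\top\xi_{ij}-k_iz_i-z_{i-1},\qquad
  u=\alpha_n,\label{control}\\
  \dot{\hat\theta}_{ij}=-\gamma_{ij}\xi_{ij}z_i-\sigma_{ij}\hat\theta_{ij}.
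  \label{adapt}
\end{gather}
Our $\alpha_i$ is $\hat\alpha_i+\alpha_i^s$ in \cite{OP}. We call
$k_i,\gamma_{ij},\sigma_{ij}>0$ the design constants of stage $i$. Notice that
the control law says exactly that $z_{n+1}:=x_{n+1}-\alpha_n$ is zero.

We consider a maximal closed-loop solution starting at $t=0$. Signals that are
differentiated are understood to be locally absolutely continuous, and
differential relations hold almost everywhere. We use the following
assumptions, all of which are made in \cite{OP}.
\begin{itemize}
\item[(A1)] The functions $\phi_i^c$, $\psi_i^c$ and $\zeta_{nj}$ are
  continuous. The functions $\rho_j$, and $\zeta_{ij}$ for $i<n$, are $C^1$.
\item[(A2)] While the solution exists, $X_i$ and $\nu_i$ stay in compact sets
  $\mathcal S_{x_i}$ and $\mathcal S_{v_i}$.
\item[(A3)] There are constants such that
  $0<\underline\psi_i^c\le\psi_i^c(X_i,v)\le\bar\psi_i^c$ for
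  $X_i\in\mathcal S_{x_i}$ and all $v$, and $|\dot\psi_i^c|\le\psi_{i_d}^c$
  along the solution.
\end{itemize}

\subsection{Direct Adaptive Control Theorem}

We first name the quantities that describe the residual set. Choose constants
$c_i$ with $\bar c_i:=c_i-\psi_{i_d}^c/(2\underline\psi_i^c)>0$. The ideal
control $\alpha_i^*$ is the value of $x_{i+1}$ that would give
$\dot z_i=-c_iz_i$, namely
\begin{equation}\label{ideal}
  \alpha_i^*=\frac{\dot\alpha_{i-1}-\phi_i^c-c_iz_i}{\psi_i^c},
  \qquad\text{so that}\qquad
  \frac{\dot z_i+c_iz_i}{\psi_i^c}=x_{i+1}-\alpha_i^*.
\end{equation}
Let $\theta_{ij}^*$ be \emph{any} constant vectors, and let $d_i$ be any bound,
along the solution, on the absolute value of the representation error
$\delta_i=\alpha_i^*-\sum_j\theta_{ij}^{*\top}\xi_{ij}$. Set
\begin{equation}\label{W}
  W_d=\sum_i\Bigl(\frac{d_i^2}{4k_i}
  +\sum_j\frac{\sigma_{ij}|\theta_{ij}^*|^2}{2\gamma_{ij}}\Bigr).
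\end{equation}
Finally, let $\underline\psi_m=\min_i\underline\psi_i^c$,
$\bar\psi_m=\max_i\bar\psi_i^c$, $\psi_m=\underline\psi_m/\bar\psi_m$,
$\bar c_0=\min_i\bar c_i$, $\sigma_0=\min_{i,j}\sigma_{ij}$, and
\[
  \beta=\min(2\bar c_0,\sigma_0),\qquad \beta_d=\psi_m\beta .
\]

\begin{theorem}\label{main}
Consider the system \eqref{plant}--\eqref{adapt} under (A1)--(A3).
\begin{itemize}
\item[(a)] The solution exists for all $t\ge0$, and the signals $z_i$,
  $\hat\theta_{ij}$, $\alpha_i$, $u$ and $\alpha_i^*$ are bounded. In
  particular, finite bounds $d_i$ exist for every choice of the
  $\theta_{ij}^*$.
\item[(b)] The state converges to the residual set
  $\mathcal D_d=\{X_n:\sum_iz_i^2\le2\underline\psi_mW_d/\beta_d\}$, in the
  sense that
  \begin{equation}\label{residual}
    \limsup_{t\to\infty}\sum_iz_i^2(t)\le\frac{2\underline\psi_mW_d}{\beta_d}.
  \end{equation}
\item[(c)] Fix the sets and bounds in (A2) and (A3), the $c_i$, $\sigma_{ij}$
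  and $\theta_{ij}^*$, and a bound on the initial estimates. For any
  $\varepsilon>0$, the $k_i$ and $\gamma_{ij}$ can be chosen so that every
  solution consistent with these data satisfies \eqref{residual} with
  $W_d\le\varepsilon$. This choice does not affect $\beta_d$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\hat\theta_i=(\hat\theta_{i1},\dots,\hat\theta_{iR})$ and
$\omega_i=(X_i,\nu_i,\hat\theta_1,\dots,\hat\theta_{i-1})$. For $i\ge2$,
\eqref{control} expresses $\alpha_{i-1}$ as a $C^1$ function of
$(\omega_{i-1},\hat\theta_{i-1})$. By \eqref{plant} and \eqref{adapt}, the time
derivative of this argument is a continuous function of $\omega_i$. Hence, for
every $i$, the signals $z_i$, $\xi_{ij}$, $\dot\alpha_{i-1}$ and $\alpha_i^*$
are continuous functions of $\omega_i$ that involve only design constants of
stages before $i$.

By (A2), $\omega_1$ stays in
$\Omega_1=\mathcal S_{x_1}\times\mathcal S_{v_1}$. If $\omega_i$ stays in a
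compact set $\Omega_i$, then \eqref{adapt} is a stable linear filter with a
bounded input, so
\begin{equation}\label{filter}
  |\hat\theta_{ij}(t)|\le|\hat\theta_{ij}(0)|
  +\frac{\gamma_{ij}}{\sigma_{ij}}\max_{\Omega_i}|\xi_{ij}z_i| .
\end{equation}
For $i<n$, this and (A2) confine $\omega_{i+1}$ to a compact set $\Omega_{i+1}$
that involves only design constants of stages $1,\dots,i$. Thus all the listed
signals are bounded, and the solution continues for all time.

(b) Put $\Phi_{ij}=\hat\theta_{ij}-\theta_{ij}^*$. Substituting
$x_{i+1}=z_{i+1}+\alpha_i$ in \eqref{ideal} gives, for every $i$,
\[
  \frac{\dot z_i+c_iz_i}{\psi_i^c}
  =(z_{i+1}-z_{i-1})-(k_iz_i+\delta_i)+\sum_j\Phi_{ij}^\top\xi_{ij}.
\]
Multiply by $z_i$ and sum. The terms $z_i(z_{i+1}-z_{i-1})$ cancel because
$z_0=z_{n+1}=0$, and
$z_i\xi_{ij}=-(\dot\Phi_{ij}+\sigma_{ij}\hat\theta_{ij})/\gamma_{ij}$ by
\eqref{adapt}. With
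$V=\sum_iz_i^2/(2\psi_i^c)+\sum_{i,j}|\Phi_{ij}|^2/(2\gamma_{ij})$, the result
is the identity
\[
  \dot V=-\sum_i\Bigl(c_i+\frac{\dot\psi_i^c}{2\psi_i^c}\Bigr)
  \frac{z_i^2}{\psi_i^c}-\sum_iz_i(k_iz_i+\delta_i)
  -\sum_{i,j}\frac{\sigma_{ij}}{\gamma_{ij}}\Phi_{ij}^\top\hat\theta_{ij}.
\]
The first parenthesis is at least $\bar c_i$. Completing squares,
\[
  -z_i(k_iz_i+\delta_i)\le\frac{d_i^2}{4k_i},\qquad
  -2\Phi_{ij}^\top\hat\theta_{ij}
  =|\theta_{ij}^*|^2-|\Phi_{ij}|^2-|\hat\theta_{ij}|^2 .
\]
Therefore $\dot V\le-\beta V+W_d$. Since $\sum_iz_i^2\le2\bar\psi_mV$,
integration gives
\begin{equation}\label{transient}
  \sum_iz_i^2(t)\le2\bar\psi_m
  \Bigl(V(0)e^{-\beta t}+\frac{W_d}{\beta}(1-e^{-\beta t})\Bigr).
\end{equation}
This implies \eqref{residual}, because
$\bar\psi_m/\beta=\underline\psi_m/\beta_d$.

(c) Take $d_i=\max_{\Omega_i}|\delta_i|$, which by the proof of (a) involves
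only design constants of stages before $i$. For $i=1,\dots,n$ in turn, choose
$k_i$ and $\gamma_{ij}$ so large that the $i$th summand of \eqref{W} is at most
$\varepsilon/n$.
\end{proof}

\begin{remark}\label{compare}
Theorem~\ref{main} contains Theorem~1 of \cite{OP}. With the optimal parameter
vectors and error bounds used there, \eqref{W} is the same $W_d$. The statement
in \cite{OP} defines $\underline\psi_m$ as $\min_i\bar\psi_i^c$, while its
proof uses $\min_i\underline\psi_i^c$. We use the smaller number, so
\eqref{residual} covers both readings.

The statement in \cite{OP} leaves the constant $\beta_d$ unspecified, and its
proof takes $\beta_d'=\min(2\bar c_0\psi_m,\sigma_0)$. This equals our
$\beta_d$ when $2\bar c_0\le\sigma_0$, which can always be arranged because the
$c_i$ do not enter the controller. For general $c_i$, the bound on $V$ in
\cite{OP} gives $2\bar\psi_mW_d/\beta_d'$ on the right of \eqref{residual}.
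Our bound is never larger than this, since $\beta\ge\beta_d'$.
\end{remark}

\begin{remark}
When $2\bar c_0>\sigma_0$, inequality \eqref{residual} can fail with $\beta_d'$
in place of $\beta_d$, so some change of constant is necessary. Consider
\[
  \dot x_1=-(2+v_1)x_1+x_2,\qquad \dot x_2=v_2x_1+u/4,
\]
with $(\rho_1,\rho_2,\rho_3)=(1,v_1,v_2)$ and $\xi_{12}=v_1x_1$ the only
nonzero regressor. Let $k_1=\gamma_{ij}=\sigma_{ij}=1$, $c_i=\bar c_i=2$,
$\theta_{12}^*=1$, and all other $\theta_{ij}^*=0$. Then $\delta_1=0$,
$\beta_d'=1$, and $\underline\psi_m=1/4$ in either reading. The bound in
question is $1/4+d_2^2/(8k_2)$, with $d_2$ independent of $k_2$.

Choose a smooth periodic $p(t)\in[1/4,3/4]$ with $\dot p<1/4$ that decreases
from $3/4$ to $1/4$ over an interval of length $1/10$. Let $y$ be the periodic
solution of $\dot y+6y=2p(1-p-\dot p)$. The forcing is positive and exceeds
$-2p\dot p$. Hence $y>0$, and $y\ge e^{-0.6}(9/16-1/16)>0.27$ at the end of
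that interval. Put
\[
  x_1=\sqrt y,\quad \hat\theta_{12}=1-p,\quad v_1=\frac{\dot p+p-1}{y},\quad
  x_2=\alpha_1,\quad v_2=\frac{\dot x_2}{x_1}+\frac14,
\]
with all other estimates zero. Then $z_2=0$ and $u=-x_1$, and substitution
shows that this is a periodic closed-loop solution for every $k_2$. It violates
the bound when $k_2$ is large.
\end{remark}

\subsection{Performance Analysis: Transient Bounds and Gain Selection}

Inequality \eqref{transient} gives the $\mathcal L_\infty$ bound
$\sum_iz_i^2(t)\le2\bar\psi_m\max(V(0),W_d/\beta)$. The proof also covers
tracking of a reference $x_{r_1}$ that is bounded together with its first $n$
derivatives: set $\alpha_0=x_{r_1}$ and append $x_{r_1},\dots,x_{r_1}^{(i)}$ to
$\nu_i$. Likewise, with the regularity in (A1), $\zeta_{ij}$ may depend on all
of $\omega_i$, for instance through $z_1,\dots,z_i$.

The function $V$ was needed only to express the residual set through $W_d$. If
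one asks only for a residual set that the gains can shrink, the cascade in (a)
suffices, and the bound on $\dot\psi_i^c$ can be dropped. This is useful
because $\dot\psi_n^c$ may contain $u$, and hence $k_n$.

\begin{proposition}\label{gain}
Assume (A1)--(A3), except for the bound on $\dot\psi_i^c$, and fix a bound on
the initial estimates. Let $L_i=\limsup_{t\to\infty}|z_i(t)|$, so that
$L_{n+1}=0$. There are constants $B_i$, independent of $k_i,\dots,k_n$, such
that $L_i\le(B_i+L_{i+1})/k_i$.
\end{proposition}

\begin{proof}
By \eqref{plant} and \eqref{control},
\[
  \dot z_i=\psi_i^c(-k_iz_i+z_{i+1}+g_i),\qquad
  g_i=\sum_j\hat\theta_{ij}^\top\xi_{ij}-z_{i-1}
  +\frac{\phi_i^c-\dot\alpha_{i-1}}{\psi_i^c}.
\]
The proof of (a) does not use $\dot\psi_i^c$, and neither $\Omega_i$ nor
\eqref{filter} involves $k_i,\dots,k_n$. So $|g_i|\le B_i$ with $B_i$ as
stated. For $t\ge T$, variation of constants gives
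\[
  |z_i(t)|\le|z_i(T)|e^{-k_i\underline\psi_i^c(t-T)}
  +\frac{1}{k_i}\Bigl(B_i+\sup_{s\ge T}|z_{i+1}(s)|\Bigr).
\]
Let $t\to\infty$ and then $T\to\infty$.
\end{proof}

Choosing $k_i\ge\max(1,nB_i/\varepsilon)$ for $i=1,\dots,n$ in turn makes every
$L_i$ at most $\varepsilon$. This successive choice of gains is familiar from
semi-global high gain design \cite{TP95}. Here, as in Theorem~\ref{main}(c) and
in \cite{OP}, (A2) remains a hypothesis, and it must hold for the gains finally
selected.

\section{Conclusions}

We have proved the direct adaptive control theorem of \cite{OP} under a subset
of its hypotheses, including its assumption that the state and the scheduling
signals stay in compact sets. Boundedness follows from a cascade of stable
filters, and the residual set from a single summed identity. The same cascade
gives the order in which the design constants should be chosen. It also shows
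that, under the compactness assumption, boundedness and an arbitrarily small
residual set can be established without any Lyapunov function.

\end{document}
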